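# Self-Annealing of SGD in Wide Networks: Large Step Sizes and the Decay of Variance Inflation

Claude

*Autonomous unpublished manuscript*

## Abstract

Demir and Doğan argue that online SGD builds spectral spikes in the teacher-orthogonal weights of a wide two-layer network, that these spikes inflate the test error, and that freezing the orthogonal directions helps. We show that, for saturating activations and noisy labels, the rest of the orthogonal weights undoes this damage. First, we derive the limit of SGD above the critical step size, in the region labelled "bad learning" in the standard phase diagram. For multi-index teachers, with both layers trained, the spikes become negligible, variance inflation vanishes, and the network follows a deterministic flow that is the same for all such activations. Second, for committee machines at a constant step size, we prove that the spike persists while the variance it causes decays as $\tau^{-2/3}$, where $\tau$ is the number of samples per dimension. For the erf activation this holds at every step size, and a noisy erf teacher is learned with no noise floor. For monotone teachers we obtain the test error with its exact constant. Finally, we compare SGD with freezing. For an erf student the gain from freezing is transient. For other activations freezing can gain, or lose, almost the entire test error.

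## 1 Introduction

Online SGD in dimension $n$ has a critical step size. If each neuron moves with step $\gamma/n$, gradient noise disappears from the limit when $\gamma\to0$, competes with the signal when $\gamma$ is fixed, and dominates when $\gamma\to\infty$ [2, 5, 6]. The phase diagram of Veiga et al. [5] extends this picture to growing width. It labels the three regimes *perfect learning*, *plateau* and, for $1\ll\gamma\ll\sqrt n$, *bad learning*.

Demir and Doğan [1] examine where the noise goes when $\gamma$ is fixed. It enters the first-layer weights orthogonal to the teacher subspace, the *complement*, and part of it is shared across neurons. They attribute spikes in the complement Gram matrix to this shared part and relate the spikes to the variance of the predictor. In simulations, freezing the complement directions lowers the test error. This raises the question:

*Does training the complement do lasting harm to generalization, and does the harm grow with the step size?*

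The answer is governed by the noise that is **not** shared. A saturating neuron of norm $r$ responds to a fraction $1/r$ of the samples. Two non-parallel neurons respond together to only a fraction $1/r^2$. The bulk of the complement therefore grows faster than its spikes, and $r^3\asymp\gamma^2\tau$ after $\tau n$ steps. Width averages the bulk out of the prediction, while the bulk lowers the effective step size to $\gamma/r^2$. A wide network thus anneals its own learning rate.

Our contributions are the following.

1. We derive the limit of SGD for all $1\ll\gamma\ll\sqrt n$ and any diverging width. It has no variance inflation, and it learns (Theorem 3.1, Corollary 3.2).
2. At fixed $\gamma$, we prove that the variance inflation of a committee machine is of exact order $\tau^{-2/3}$ for every multi-index teacher. For monotone teachers we find the sharp asymptotics of the test error (Theorem 3.4).
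3. We determine the long-time effect of freezing for erf students and monotone teachers, and show that in general this effect has no fixed sign (Theorem 3.5).

**Related work ---** The scaling limits we know of either take $\gamma\to0$ [7, 8, 9], keep $\gamma$ bounded [1–6], or, for $\gamma\to\infty$, follow only the first $O(n/\gamma^2)$ steps [5]. We follow order $n\gamma$ steps, which is where learning occurs. Our results are consistent with the finite-time theorems of [5]. They show that the labels "plateau" and "bad learning" need not describe wide networks at later times. Appendix A gives further comparisons.

**Notation ---** $\mathbb E_t$ averages over the sample used at step $t$. The letters $Z,\zeta$ denote standard Gaussians independent of everything else. We write $\Psi(h)=\operatorname{erf}(h/\sqrt2)=\mathbb E\operatorname{sign}(h+Z)$. Positive constants $c,C$ do not depend on $n$ or $k$.

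## 2 Problem setting

**Teacher model (multi-index) ---** Inputs are $x\sim\mathcal N(0,I_n)$. Labels are $y=g(z)+\text{noise}$, where $z=\Xi^\top x$ and $\Xi\in\mathbb R^{n\times k_\star}$ has orthonormal columns.

**Student (two-layer neural network) ---** The student is $\hat y(x)=\frac1k\sum_{i\le k}a_i\sigma(h_i)$, with $h_i=f_i^\top x$. Its excess test error and its *variance inflation* are
$$\mathcal L_t=\tfrac12\mathbb E_x(\hat y_t-g(z))^2,\qquad \mathcal V_t=\mathbb E_z\operatorname{Var}(\hat y_t\mid z).$$
Up to $O(1/k)$, $\mathcal V_t$ is the cross-neuron term that [1] attributes to the spikes.

**Training ---** Each step uses one fresh sample. With $e=\hat y-y$,
$$f_i\leftarrow f_i-\frac\gamma n\,e\,a_i\sigma'(h_i)\,x,\qquad a_i\leftarrow a_i-\frac{\kappa}{n\gamma}\big(e\,\sigma(h_i)+\lambda a_i\big).\tag{1}$$
This is the algorithm of [1] with $\eta_f=\gamma k/n$ and $\eta_a=\kappa k/(n\gamma)$. The *committee machine* is the case $a_i\in\{\pm1\}$, $\kappa=0$.

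**Subspace decomposition ---** Let $P_\perp=I-\Xi\Xi^\top$, $m_i=\Xi^\top f_i$ and $\Sigma_{ij}=f_i^\top P_\perp f_j$. Let $U$ be the matrix with rows $u_i=P_\perp f_i/\|P_\perp f_i\|$. *Frozen training*, as in [1], projects the update of $f_i$ onto the span of $\Xi$ and the initial direction $u_{i,0}$.

### 2.1 Assumptions

- **A1.** The label noise is independent of $x$, bounded and centered, with variance $\varsigma^2>0$.
- **A2.** $k_\star$ is fixed, and $g$ is bounded and Lipschitz.
- **A3.** $\sigma\in C^2$ is odd, $\sigma(\pm\infty)=\pm1$, and $|\sigma'(h)|+|\sigma''(h)|\le Ce^{-c|h|}$.
- **A4.** $n,k\to\infty$ at arbitrary relative rates, and $\kappa,\lambda\ge0$ are fixed.
- **A5.** The $f_{i,0}\sim\mathcal N(0,I_n/n)$ and $a_{i,0}\sim\nu$ are independent, and $\nu$ has compact support in $\mathbb R\setminus\{0\}$.

**Discussion of assumptions ---** A3 covers $\tanh$ and $\Psi$ and does not require monotonicity. It excludes ReLU. Unlike [1], we include label noise. It keeps the gradient noise alive forever, so any decay of $\mathcal V_t$ cannot come from a vanishing residual.

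## 3 Theoretical results

For $v\in\mathbb R^{k_\star}$ with $|v|<1$, define
$$H_v=v^\top z+\sqrt{1-|v|^2}\,Z,\qquad \varphi_v(z)=\mathbb E[\operatorname{sign}H_v\mid z]=\Psi\Big(\frac{v^\top z}{\sqrt{1-|v|^2}}\Big).$$
Put $\ell(v)=\frac12\mathbb E(\varphi_v-g)^2$ and $c_\sigma=(2\pi)^{-1/2}\int\sigma'^2$.

We call the teacher *monotone* if $k_\star=1$ and $g$ is nondecreasing and nonconstant. In that case $\ell$ has a unique critical point $v_*\in(0,1)$, which is a nondegenerate minimum (Lemma B.4). If $g(z)=\Psi(\beta_0z)$ with $\beta_0>0$, then $\ell(v_*)=0$.

### 3.1 Dynamics above the critical step size

Label each neuron by its initial output weight $\omega$. Its limiting state consists of an output weight $A_\theta(\omega)$, a rescaled norm $R_\theta(\omega)$ and a teacher overlap $v_\theta(\omega)$. Set
$$\bar y_\theta=\int A_\theta(\omega)\,\varphi_{v_\theta(\omega)}\,d\nu(\omega),\qquad \bar e=\bar y_\theta-g,$$
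and, for each $\omega$,
$$B=-\kappa\big(\mathbb E[\bar e\varphi_v]+\lambda A\big),\quad N=\tfrac32c_\sigma A^2\,\mathbb E[\bar e^2+\varsigma^2\mid H_v=0],\quad G=-\sqrt{2/\pi}\,A\,\mathbb E[\bar e\,z\mid H_v=0].$$
The limit flow is
$$A_\theta=\omega+\int_0^\theta B_s\,ds,\qquad R_\theta^3=\int_0^\theta N_s\,ds,\qquad v_\theta=\frac1{R_\theta}\int_0^\theta\frac{G_s}{R_s}\,ds.\tag{2}$$
It has a unique global solution (Lemma B.3).

**Theorem 3.1 (Large steps remove variance inflation).** *Assume A1–A5, $\gamma\to\infty$ and $\gamma^2/n\to0$. Fix $0<\delta<\Theta$. Uniformly over $\theta=t/(n\gamma)\in[\delta,\Theta]$, in probability,*
$$\mathbb E_x\big(\hat y_t(x)-\bar y_\theta(z)\big)^2\to0,\qquad \mathcal V_t\to0,\qquad \tfrac1k\|U_t\|_2^2\to0.$$

*Proof sketch.* The cubed norm of each neuron grows linearly. The main danger is that neurons, which see the same samples, become parallel and then keep sharing their noise. A matrix inequality for the noise of a pair of neurons excludes this. The shared noise is then negligible, and a Grönwall argument with an integrable singularity gives (2). See Appendix C. ∎

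In differential form, $\dot v=G/R^2-(\dot R/R)\,v$. The first term is a gradient descent direction for a network of units $\varphi_v$. The second is a weight decay produced by the growing bulk. The activation enters only through the number $c_\sigma$.

**Corollary 3.2 (Learning above the critical step size).** *In Theorem 3.1, let $k_\star=1$ and $\kappa=0$.*

*(a) For a committee machine and a monotone teacher, $\lim_{\theta\to\infty}\lim_{n,k\to\infty}\mathcal L_{\lfloor\theta n\gamma\rfloor}=\ell(v_*)$. For an erf teacher this limit is zero.*

*(b) Suppose that $g$ is odd, $\mathbb E[zg(z)]\neq0$, and $\operatorname{supp}\nu$ contains an interval. For every sufficiently small $\theta>0$ and every $\varepsilon>0$, there is a bounded function $\chi$ such that the output weights $\chi(a_{i,0})$, placed on the first layer at step $\lfloor\theta n\gamma\rfloor$, have excess error at most $\varepsilon$ with probability $1-o(1)$.*

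*Proof.* See Appendix C. ∎

### 3.2 Decay of variance inflation at a constant step size

Now fix $\gamma$ and consider the committee machine. Its limiting state consists of a signal $m\in\mathbb R^{k_\star}$, a spike $b\ge0$ and a bulk $\Delta>0$. Put
$$u=m^\top z+\sqrt b\,\zeta,\quad h=u+\sqrt\Delta\,Z,\quad \sigma_\Delta(u)=\mathbb E_Z\sigma(h),\quad \bar e=\sigma_\Delta(u)-g(z).$$
Let $L=\frac12\mathbb E\bar e^2$ and $V=\mathbb E\operatorname{Var}(\sigma_\Delta(u)\mid z)$, and define
$$J=\mathbb E\sigma_\Delta'(u)^2,\quad \Lambda=\mathbb E[\bar e\sigma''(h)],\quad K=\mathbb E[(\bar e^2+\varsigma^2)\sigma'(h)^2],\quad S=\mathbb E[(\bar e^2+\varsigma^2)\sigma_\Delta'(u)^2].$$
Here $K$ is the total gradient noise of one neuron, and $S\le K$ is the part it shares with the others. Starting from $(m,b,\Delta)=(0,0,1)$, consider
$$\dot m=-\gamma\,\mathbb E[\bar e\sigma'(h)z],\qquad \dot b=-2\gamma(J+\Lambda)b+\gamma^2S,\qquad \dot\Delta=-2\gamma\Lambda\Delta+\gamma^2(K-S).\tag{3}$$

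**Proposition 3.3 (Signal, spike and bulk).** *Assume A1–A5 for a committee machine with fixed $\gamma$. Uniformly over bounded $\tau=t/n$, in probability,*
$$\mathcal L_t\to L(\tau),\qquad\mathcal V_t\to V(\tau),\qquad \lambda_{\max}(\Sigma_t)/k\to b(\tau).$$
*For frozen training the same holds with the $\gamma^2$ terms of (3) deleted. Then $b\equiv0$, and $(m,\sqrt\Delta)$ follows the gradient flow of $L$. We denote its error by $L^{\rm fr}(\tau)$.*

*Proof.* See Appendix D. ∎

**Theorem 3.4 (Two-thirds law).** *There is a finite $\gamma_0=\gamma_0(\sigma,g,\varsigma)$, equal to $0$ when $\sigma=\Psi$, such that the following holds for every $\gamma>\gamma_0$ as $\tau\to\infty$.*

*(a) For every teacher satisfying A2,*
$$\Delta(\tau)\asymp\tau^{2/3},\qquad b(\tau)\asymp1,\qquad V(\tau)\asymp\tau^{-2/3}.$$

*(b) For a monotone teacher,*
$$L(\tau)-\ell(v_*)\sim\left(\frac{K_*^2v_*^2}{8(1-v_*^2)^2\,\ell''(v_*)}\,\gamma^{2/3}+\frac{S_*}4\,\gamma^{-1/3}\right)\Big(\frac{3K_*\tau}2\Big)^{-2/3},\tag{4}$$
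*where, with $\bar e_*=\varphi_{v_*}-g$,*
$$K_*=c_\sigma\,\mathbb E[\bar e_*^2+\varsigma^2\mid H_{v_*}=0],\qquad S_*=v_*^{-2}\,\mathbb E\big[(\bar e_*^2+\varsigma^2)\,\varphi_{v_*}'(z)^2\big].$$

*Proof sketch.* We show that the norms diverge and that the bulk keeps a fixed share of them. The term $\Lambda$ cancels in the equation for $b/\Delta$, which gives (a). Part (b) follows by linearizing at $v_*$, with the norm as the clock. See Appendix E. ∎

The spike never disappears, but it stops mattering. Its cost is the second term of (4), which *decreases* with the step size. The first term is the bias caused by the growing bulk.

For an erf student and a noisy erf teacher, the excess error tends to zero at every constant step size. For other activations, SGD with $\gamma>\gamma_0$ forgets the shape of $\sigma$. For example, a $\tanh$ student of a $\tanh$ teacher converges to the best erf approximation of that teacher.

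### 3.3 The effect of freezing the complement

Let $L_0=\frac12\mathbb Eg^2$ be the error of the zero predictor.

**Theorem 3.5 (Freezing versus training).**

*(a) If $\sigma=\Psi$ and the teacher is monotone, then $L^{\rm fr}(\tau)\to\ell(v_*)$ exponentially fast. Hence, for every $\gamma>0$, the gain $L-L^{\rm fr}$ is asymptotic to the right side of (4).*

*(b) For every $\varepsilon>0$ there are $\sigma$ satisfying A3 and a monotone teacher such that $L^{\rm fr}(\infty)\le\varepsilon L_0$ and $L(\infty)\ge(1-\varepsilon)L_0$ for all $\gamma>\gamma_0$.*

*(c) For every $\varepsilon>0$ there are $\sigma$ satisfying A3 and a monotone teacher such that $L^{\rm fr}(\infty)\ge(1-\varepsilon)L_0$ and $L(\infty)=0$ for all $\gamma>\gamma_0$.*

*Proof.* See Appendix F. ∎

The activations in (b) and (c) are non-monotone and built for the purpose. In (c), frozen training is trapped although it is given the teacher subspace, while complement noise carries SGD to zero excess error.

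## 4 Conclusion

The complement acts on generalization in two opposite ways. Its shared part adds variance, as proposed in [1]. Its unshared part saturates the neurons and suppresses the shared noise. In the settings treated here, the second effect prevails both at large step sizes and at long times.

Our results have limits. They require label noise and a saturating activation, so they do not cover the ReLU experiments of [1]. Theorem 3.1 treats general networks over bounded rescaled time. Theorems 3.4 and 3.5 treat committee machines and take $n,k\to\infty$ before $\tau\to\infty$. The two-thirds law for a trained, heterogeneous second layer remains open.

## Appendix A. Related Work

### A.1 Scaling limits of online SGD

System (3) is the infinite-width, permutation-symmetric form of the equations of Saad and Solla [2]. Its noiseless version is a mean-field flow of the kind derived in [7]. Proposition 3.3 is therefore a routine step, and the new content at fixed $\gamma$ is the long-time analysis. At fixed width, the loss of convergence at large step sizes is studied in [2, 3], and the noise floor in [4]. Lower bounds for SGD that allow steps above the critical size appear in [10]. The signal–complement viewpoint on variance inflation and the frozen variant are taken from [1].

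### A.2 Norm growth as a learning-rate schedule

It is known that growing norms lower the effective step size of scale-invariant networks [11], and that SGD breaks conservation laws of gradient flow [12]. Our networks have no normalization layers. Approximate scale invariance arises from saturation, and the bulk keeps the averaged predictor smooth. A related boundary-layer scaling is derived in [13] for a single-layer softmax student with hard labels. Our comparison of tagged neurons with a limit flow follows the method of [14].

## Appendix B. Gaussian estimates and the limit flow

**Lemma B.1 (Saturated neurons).** *Let $f_1,f_2\in\mathbb R^n$ have Gram matrix $Q$. Put $h_i=f_i^\top x$ and $X_i=1+|f_i|^2$.*

*(i) If $|\psi(h)|\le Ce^{-c|h|}$, $w$ is a unit vector and $p\ge0$, then*
$$\mathbb E\Big[|\psi(h_1)|\Big(1+|w^\top x|+\tfrac{|x|^2}n\Big)^p\Big]\le C_pX_1^{-1/2},\qquad \mathbb E\Big[|\psi(h_1)|\,\Big|\tfrac{|x|^2}n-1\Big|\Big]\le C(nX_1)^{-1/2}.$$

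*(ii) If $Q\succeq c\operatorname{diag}(X_1,X_2)$, then $\mathbb E\big[|\sigma'(h_1)\sigma'(h_2)|\,|x|^2/n\big]\le C(X_1X_2)^{-1/2}$.*

*(iii) If $Q\succeq\frac12I$, then $\mathbb E\big(\sum_iw_i\sigma'(h_i)\big)^2\ge c\sum_iw_i^2X_i^{-1/2}$ for all $w\in\mathbb R^2$. The same holds for a single neuron.*

*Proof.* (i) Condition on $Z=h_1/|f_1|$. The conditional means of the second factors are at most $C(1+|Z|)^{2p}$ and $Cn^{-1/2}(1+Z^2)$. Then use $\mathbb E[e^{-c|f_1||Z|}(1+|Z|)^{2p}]\le C\min(1,|f_1|^{-1})$.

(ii) Given $h=(h_1,h_2)$, the mean of $|x|^2/n$ is at most $1+h^\top Q^{-1}h$. The product of this with the density of $h$ is at most $C(\det Q)^{-1/2}$, and $\sigma'$ is integrable.

(iii) Write $h_i=\tilde h_i+Z_i/\sqrt2$ with $\tilde h,Z_1,Z_2$ independent. Conditioning on $\tilde h$ bounds the left side below by $\sum_iw_i^2\,\mathbb E\psi_0(\tilde h_i)$, where $\psi_0(s)=\operatorname{Var}\sigma'(s+Z/\sqrt2)$. This function is continuous and strictly positive, and $\mathbb P(|\tilde h_i|\le1)\ge cX_i^{-1/2}$. ∎

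Write $\mathcal I[G,R](\theta)=R_\theta^{-1}\int_0^\theta G_s/R_s\,ds$.

**Lemma B.2 (Stability at the singular start).** *Suppose that on $(0,\Theta]$ we have $|G|,|\tilde G|\le C$ and $R_s,\tilde R_s\ge cs^{1/3}$. Suppose also that $|G_s-\tilde G_s|\le E(s)$ and $|R_s^3-\tilde R_s^3|\le\int_0^sE+\iota$. Then*
$$\big|\mathcal I[G,R]-\mathcal I[\tilde G,\tilde R]\big|(\theta)\le C\int_0^\theta s^{-2/3}E(s)\,ds+C\iota^{1/3}.$$

*Proof.* We have
$$|R_s^{-1}-\tilde R_s^{-1}|\le Cs^{-1/3}\min\big(1,|R_s^3-\tilde R_s^3|/s\big)\le Cs^{-4/3}\int_0^sE+C\iota^{1/3}s^{-2/3}.$$
By Fubini's theorem, the integrals $\int_0^\theta G/R$ and $\int_0^\theta\tilde G/\tilde R$ differ by at most $C\int_0^\theta s^{-1/3}E+C(\iota\theta)^{1/3}$. Each is $O(\theta^{2/3})$. Apply the displayed bound to the prefactor as well, and use $s\le\theta$. ∎

**Lemma B.3 (Well-posedness).** *System (2) has a unique solution continuous in $(\theta,\omega)$. On each interval $[0,\Theta]$ it satisfies $|A|\le C$, $R_\theta\asymp\theta^{1/3}$ and $|v|\le1-c$.*

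*Proof.* Given $H_v=0$, the law of $z$ is $\mathcal N(0,I-vv^\top)$. Hence $B,N,G$ are bounded and Lipschitz in $(A,v)$, in the supremum norm over $\omega$, on sets $\{|A|\le C,\ |v|\le1-c\}$. Moreover $N\ge cA^2$.

On a short time interval, (2) therefore maps the set of paths with $|A-\omega|\le|\omega|/2$ and $|v|\le\frac12$ into itself. It is a contraction by Lemma B.2. Afterwards (2) is a regular ODE in which $R$ is nondecreasing and $\sup_\omega|A|$ grows at most exponentially.

It remains to keep $|v|$ away from $1$. Since $\operatorname{Var}(v^\top z\mid H_v=0)\le1-|v|^2$, the quantity $P=R^2(1-|v|^2)$ satisfies
$$\dot P=\frac{2N}{3R}-2v^\top G\ge\frac{cA^2-C|A|\sqrt P}{R}\ge-\frac{CP}R.$$
So $P$ stays bounded below after the initial interval. ∎

**Lemma B.4 (Monotone teachers).** *For a monotone teacher there is $v_*\in(0,1)$ such that $\ell'<0$ on $(-1,v_*)$, $\ell'>0$ on $(v_*,1)$, and $\ell''(v_*)>0$.*

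*Proof.* We have $\mathbb E\varphi_v^2=\frac2\pi\arcsin v^2$ and $\partial_v\mathbb E[g\varphi_v]=\sqrt{2/\pi}\;\mathbb E[g'(z)\mid H_v=0]$. Thus
$$\pi\sqrt{1-v^2}\;\ell'(v)=\frac{2v}{\sqrt{1+v^2}}-\int g'(s)\,e^{-s^2/(2(1-v^2))}\,ds.$$
The first term is odd and has positive derivative. The integral is positive, is nonincreasing on $[0,1)$, and tends to $0$ as $v\to1$. ∎

## Appendix C. Proof of Theorem 3.1 (large-step limit)

Constants may depend on $\Theta$ but not on $\gamma$. We identify step $t$ with time $\theta=t/(n\gamma)$. Put $\omega_i=a_{i,0}$ and
$$\epsilon=\gamma^2/n,\qquad \varrho_t=(1+\epsilon t)^{1/3}=(1+\gamma^3\theta)^{1/3},$$
$$X_i=1+|f_i|^2,\qquad R_i=\frac{\sqrt{X_i}}\gamma,\qquad v_i=\frac{m_i}{\sqrt{X_i}},\qquad \rho_{ij}=\frac{\Sigma_{ij}}{\sqrt{X_iX_j}}.$$
We write $dY$ for the one-step increment of a process $Y$.

By (1), $|da_i|\le C(1+\max_l|a_l|)/(n\gamma)$. Hence all $a_i$ and $e$ are bounded deterministically, and $|a_i|\ge c$ on some fixed interval $[0,\delta_1]$.

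We use the following maximal inequality [15]. If $M$ is a square-integrable martingale with $M_0=0$, and $w_t>0$ is deterministic and nondecreasing, then
$$\mathbb P\Big(\sup_t|M_t|/w_t\ge\eta\Big)\le\eta^{-2}\sum_t\mathbb E(M_t-M_{t-1})^2/w_t^2.\tag{5}$$

Define the finite-size drifts
$$B_i=-\kappa\big(\mathbb E_t[e\sigma(h_i)]+\lambda a_i\big),\qquad N_i=\tfrac32\sqrt{X_i}\,a_i^2\,\mathbb E_t[e^2\sigma'(h_i)^2],$$
$$G_i=-\sqrt{X_i}\,a_i\,\mathbb E_t[e\sigma'(h_i)z],\qquad T_{ij}=-\sqrt{X_i/X_j}\;a_i\,\mathbb E_t[e\sigma'(h_i)\,f_j^\top P_\perp x].$$
All are bounded by Lemma B.1(i). In Steps 1, 2 and 4 we fix two neurons $i\ne j$. Pathwise statements there hold uniformly in time, with probability $1-o(1)$.

### Step 1: growth of the norms

We have
$$dX_i=-\frac{2\gamma}n\,ea_i\sigma'(h_i)h_i+\epsilon\,\frac{|x|^2}n\,e^2a_i^2\sigma'(h_i)^2.$$
Lemma B.1(i) gives $\mathbb E_t|dX_i|^p\le C\epsilon^pX_i^{-1/2}$ for $p=2,4$. Let $Y=X_i^{3/2}$. Then $dY=\frac32\sqrt{X_i}\,dX_i+O((dX_i)^2)$, so
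$$\mathbb E_t\,dY=\epsilon\big(N_i+O(\gamma^{-1}+n^{-1/2}+\epsilon)\big),\qquad \mathbb E_t(dY)^2\le C\epsilon^2Y^{1/3}.$$
The first relation gives $\mathbb EY_t\le C\varrho_t^3$. Apply (5) with $w_t=\varrho_t^3$. The sum is at most $C\sum_t\epsilon^2\varrho_t^{-5}=O(\epsilon)$. Therefore
$$Y_t=Y_0+\epsilon\sum_{s<t}N_{i,s}+o(\varrho_t^3),\qquad Y_0=2^{3/2}+o(1).\tag{6}$$

Always $N_i\ge0$. Since $\mathbb E_t[e^2\mid x]\ge\varsigma^2$, Lemma B.1(iii) gives $N_i\ge c$ when $\theta\le\delta_1$ and $|f_i|^2\ge\frac12$. By induction on $t$, (6) then yields $Y_t\ge Y_0-o(1)+c\epsilon t$ on $[0,\Theta]$, and in particular $|f_i|^2\ge\frac12$ persists. We conclude that
$$X_{i,t}\asymp\varrho_t^2,\qquad R_i(\theta)^3=\int_0^\theta N_i\,ds+o(1).\tag{7}$$

### Step 2: two neurons do not synchronize

Let $Q$ be the Gram matrix of $f_i,f_j$. With $p=(a_i\sigma'(h_i),a_j\sigma'(h_j))^\top$ and $h=(h_i,h_j)^\top$,
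$$dQ=-\frac\gamma n\,e\,(ph^\top+hp^\top)+\epsilon\,\frac{|x|^2}n\,e^2pp^\top.\tag{8}$$
Stop the process when the first bound in (7) fails for $i$ or $j$. Before that time, Lemma B.1(i) bounds the conditional second moments of $dQ$ and $d\Sigma_{ij}$ by $C(\epsilon\varrho_t/n+\epsilon^2/\varrho_t)$, and that of $dm_i$ by $C\epsilon/(n\varrho_t)$.

Apply (5) with weights $\varrho_t^2$ and $\varrho_t$, respectively. The sums are $O(n^{-1}\log\gamma+\epsilon)$. Hence
$$\text{the martingale parts of }Q\text{ and }\Sigma_{ij}\text{ are }o(\varrho_t^2),\text{ and that of }m_i\text{ is }o(\varrho_t).\tag{9}$$

The first term of (8) has conditional mean $O(\gamma/n)=O(\epsilon/\gamma)$. If $Q\succeq\frac12I$ and $\theta\le\delta_1$, the second has conditional mean $\succeq c\epsilon\varrho_t^{-1}I$, by Lemma B.1(i) and (iii). Since $\varrho_t/\gamma=(\gamma^{-3}+\theta)^{1/3}$, the second term dominates on some fixed interval $[0,\delta_0]$. Summing, and using $Q_0=I+o(1)$, gives
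$$Q_t\succeq\big(1+c(\varrho_t^2-1)-o(\varrho_t^2)\big)I.$$
This preserves the condition $Q\succeq\frac12I$, so by induction
$$Q_t\succeq c\operatorname{diag}(X_i,X_j)\qquad\text{for }\theta\le\delta_0.\tag{10}$$

### Step 3: closure of the drifts

Define
$$D_{ij}(\theta)=1\wedge\sup_{1/\gamma\le s\le\theta}\big(|a_i-A_s(\omega_i)|+|v_i-v_s(\omega_i)|+|\rho_{ij}|\big).$$
By exchangeability, $D(\theta)=\mathbb ED_{ij}(\theta)$ does not depend on the pair $i\neq j$. Let $E(s)$ be the value at time $s$ of
$$|B_i-B(\omega_i)|+|N_i-N(\omega_i)|+|G_i-G(\omega_i)|+|T_{ij}|+|T_{ji}|.$$
It is bounded. We claim that, for each fixed $s>0$,
$$\mathbb EE(s)\le CD(s)+o(1).\tag{11}$$

Integrate out the label noise, and expand $\hat y-g=\frac1k\sum_l(a_l\sigma(h_l)-g)$. Each drift becomes an average of bounded terms over one or two further indices $l,l'$. Terms with a repeated index contribute $O(1/k)$. Every other term is an integral against the Gaussian law of $(z,\hat h_i,\hat h_j,\hat h_l,\hat h_{l'})$, where $\hat h_l=h_l/\sqrt{X_l}$.

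Compare this law with the *reference law*, in which each $\hat h_l$ is replaced by $H_{v_s(\omega_l)}$ with its own independent $Z_l$. The reference covariance is uniformly nondegenerate by Lemma B.3. The two covariances differ by at most $C\eta$, where $\eta$ is the sum of the deviations $D_{\cdot\cdot}(s)$ and the quantities $1/X_\cdot$ over these four neurons.

If $\eta$ is below a small constant, the two densities differ by at most $C\eta e^{-c|\cdot|^2}$. The factors $\sqrt{X_i}\sigma'(\sqrt{X_i}\hat h_i)$ and $\sqrt{X_i}\sigma'(\sqrt{X_i}\hat h_i)^2$ have bounded $L^1$ norm in $\hat h_i$, and all other factors grow at most linearly. So passing to the reference law, and replacing the $a$'s and $v$'s by their limiting values, costs at most $C\eta$. If $\eta$ is not small, the same bound holds because the term is bounded.

By (7), each $X_l\to\infty$ in probability. Uniformly over the reference laws, we may therefore replace
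$$\sigma(\sqrt X\,\cdot)\ \text{ by }\operatorname{sign},\qquad \sqrt X\sigma'(\sqrt X\,\cdot)\ \text{ by }2\,\delta_{\{0\}},\qquad \sqrt X\sigma'(\sqrt X\,\cdot)^2\ \text{ by }\Big(\int\sigma'^2\Big)\delta_{\{0\}}$$
at a cost $o(1)$, where $\delta_{\{0\}}$ is the Dirac mass. The law of large numbers for the i.i.d. labels $\omega_l,\omega_{l'}$ now turns the averages into $B(\omega_i)$, $N(\omega_i)$ and $G(\omega_i)$.

In $T_{ij}$, the factor $\hat h_j-v_j^\top z$ becomes a multiple of $Z_j$. This is centered and independent of the other factors, so the reference value is zero. This proves (11).

### Step 4: Grönwall argument

The martingale part of $a_i$ has variance $O(1/(n\gamma))$. Together with (9), this gives
$$a_i(\theta)=\omega_i+\int_0^\theta B_i\,ds+o(1),\qquad v_i(\theta)=\mathcal I[G_i,R_i](\theta)+o(1).\tag{12}$$
The drift of $\Sigma_{ij}$ is
$$\mathbb E_t\,d\Sigma_{ij}=\frac\gamma n\Big(T_{ij}\frac{R_j}{R_i}+T_{ji}\frac{R_i}{R_j}\Big)+\epsilon\,a_ia_j\,\mathbb E_t\Big[e^2\sigma'(h_i)\sigma'(h_j)\frac{|P_\perp x|^2}n\Big].$$
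The last term is the shared noise. It is always $O(\epsilon/\varrho_t)$. By Lemma B.1(ii), it is $O(\epsilon/\varrho_t^2)$ whenever the inequality in (10) holds. That inequality holds up to time $\delta_0$. It also holds later whenever $D_{ij}+D_{ji}$ is below a small constant, because $|v_s(\omega)|\le1-c$.

Since $\sum_{s<t}\epsilon/\varrho_s^2\le C\varrho_t$, dividing by $\sqrt{X_iX_j}\asymp\varrho_t^2$ gives
$$|\rho_{ij}(\theta)|\le C\theta^{-2/3}\int_0^\theta E\,ds+\frac C{\varrho_t}+C\int_{\delta_0\wedge\theta}^\theta(D_{ij}+D_{ji})\,ds+o(1).$$
Here $1/\varrho_t=o(1)$ for $\theta\ge1/\gamma$. Combine this with (7), (12) and Lemma B.2, and take expectations. The exceptional events cost $o(1)$ because $D_{ij}\le1$. We obtain
$$D(\theta)\le C\int_0^\theta\big(s^{-2/3}\,\mathbb EE(s)+D(s)\big)\,ds+o(1).$$
By (11) and the reverse Fatou lemma, $\bar D=\limsup D$ satisfies $\bar D(\theta)\le C\int_0^\theta s^{-2/3}\bar D(s)\,ds$. The kernel is integrable, so $\bar D\equiv0$.

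### Step 5: the predictor and the spikes

Let $\bar y_i=A_\theta(\omega_i)\varphi_{v_\theta(\omega_i)}$. The squared $L^2$ norm of $\hat y-\frac1k\sum_i\bar y_i$ is the average over $i,j$ of
$$\mathbb E_x\big[(a_i\sigma(h_i)-\bar y_i)(a_j\sigma(h_j)-\bar y_j)\big].$$
For $i\ne j$ the reference value of this term is zero. By the comparison in Step 3, the expected supremum of the average over $[\delta,\Theta]$ is at most $CD(\Theta)+o(1)\to0$. The law of large numbers in $C([\delta,\Theta];L^2)$ gives $\frac1k\sum_i\bar y_i\to\bar y_\theta$. This proves the first claim.

The second claim follows from $\mathcal V_t\le\mathbb E_x(\hat y_t-\bar y_\theta(z))^2$.

For the third, $\rho_{ii}=1-1/X_i-|v_i|^2$ is bounded below whenever $D_{ij}$ and $1/X_i$ are small. Hence $|u_i^\top u_j|\le C(D_{ij}+D_{ji}+X_i^{-1}+X_j^{-1})$ for $i\ne j$. Thus $k^{-1}\|U\|_2^2\le k^{-1}\|UU^\top\|_F\to0$. ∎

### Proof of Corollary 3.2

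(a) By symmetry $v_\theta(\omega)=\omega v_\theta$ for a scalar $v_\theta$, and $\bar y_\theta=\varphi_{v_\theta}$. Gaussian integration by parts gives $G=-(1-v^2)\ell'(v)$ for $\omega=1$. Hence
$$R^2\dot v=-(1-v^2)\ell'(v)-\frac{Nv}{3R},\qquad N\asymp1,\qquad R^3\asymp\theta.$$
By Lemma B.4, $v$ stays in $[0,v_*]$. For every $\eta>0$ and all large $\theta$, we have $R^2\dot v\ge c_\eta>0$ whenever $v\le v_*-\eta$. Since $\int^\infty R^{-2}d\theta=\infty$, we get $v\to v_*$.

(b) As $\theta\to0$, system (2) gives $v_\theta(\omega)\sim C_1\operatorname{sign}(\omega)|\omega|^{-1/3}\theta^{1/3}$ with $C_1\neq0$. For small $\theta$, the range of the continuous function $v_\theta$ on $\operatorname{supp}\nu$ therefore contains an interval.

Suppose that an odd $\psi\in L^2$ is orthogonal to $\int\chi\varphi_{v_\theta}d\nu$ for all continuous $\chi$. Then $\mathbb E[\psi\varphi_v]=\sum_j\hat\psi_j\hat s_jv^j$ vanishes on that interval. Here $\hat\psi_j$ and $\hat s_j$ are the Hermite coefficients of $\psi$ and of the sign function. Since $\hat s_j\ne0$ for all odd $j$, we get $\psi=0$.

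So these mixtures are dense among odd functions, and one of them approximates $g$. Step 5 applies unchanged with the weights $\chi(\omega_i)$ in place of $a_i$. ∎

## Appendix D. Proof of Proposition 3.3 (signal, spike and bulk)

Since $\sigma$ is odd, replacing $f_i$ by $a_if_i$ reduces to the case $a_i=1$. This does not change the eigenvalues of $\Sigma$.

The conditional mean of $d|f_i|^2$ is $O(1/n)$ and its second moment is $O(1/n^2)$. Hence, on bounded time intervals, $\mathbb E\sup_t|f_i|^4\le C$, and $\sup_t|f_i|\le C$ with probability $1-o(1)$. On this event for $i$ and $j$, the martingale parts of $m_i$ and $\Sigma_{ij}$ are $o(1)$.

Write $h_i^\perp=f_i^\top P_\perp x$. Up to $O(n^{-1/2})$, the drifts of $m_i$ and $\Sigma_{ij}$ per unit $\tau$ are
$$-\gamma\,\mathbb E_t[e\sigma'(h_i)z],\qquad -\gamma\,\mathbb E_t\big[e\sigma'(h_i)h_j^\perp+e\sigma'(h_j)h_i^\perp\big]+\gamma^2\,\mathbb E_t[e^2\sigma'(h_i)\sigma'(h_j)].$$

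Expand $e$ as in Step 3 of Appendix C, now with the reference law $h_l=m^\top z+\sqrt b\,\zeta+\sqrt\Delta\,Z_l$. This law has $\Sigma_{ij}=b+\Delta\mathbf 1_{i=j}$. Integration by parts in $\zeta$ and $Z_i$ turns the reference drifts into (3).

These drifts are integrals against nondegenerate Gaussian densities, so they are smooth on $\{b\ge0,\Delta>0\}$. The solution of (3) is global and stays in this set. Indeed, $\dot b\ge0$ at $b=0$, $\dot\Delta\ge-C\Delta$, and $|m|^2+b+\Delta$ has bounded derivative.

Let $D(\tau)$ be the expectation of
$$1\wedge\sup_{s\le\tau}\big(|m_i-m|+|\Sigma_{ii}-b-\Delta|+|\Sigma_{ij}-b|\big),\qquad i\ne j.$$
The density comparison of Step 3 gives $D(\tau)\le C\int_0^\tau D+o(1)$, so $D\to0$. Both $\mathcal L_t$ and $\mathcal V_t$ are averages over pairs of bounded continuous functions of these overlaps, so they converge.

The Gram matrix of the rows with $|f_i|\le C$ is within $o(k)$ of $b\mathbf 1\mathbf 1^\top$ in Frobenius norm. The remaining rows have total squared norm $o(k)$, by the fourth-moment bound. Hence $\lambda_{\max}(\Sigma)/k\to b$.

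In frozen training each update lies in a space of dimension $k_\star+1$. The quadratic term in $d\Sigma_{ii}$ is then $O(n^{-2})$ in mean, and $\Sigma_{ij}=o(1)$ for $i\ne j$. The linear drifts of $m_i$ and $\Sigma_{ii}$ are unchanged, so the same argument applies. Finally, differentiating $L$ shows that the terms of (3) linear in $\gamma$ are the gradient flow of $\gamma L$ in $(m,\sqrt b,\sqrt\Delta)$. ∎

## Appendix E. Proof of Theorem 3.4 (two-thirds law)

Put $p=|m|^2+b$, $q=p+\Delta$ and $X=1+q$. The residual $\bar e$ is bounded.

### Step 1: the norms diverge

Summing the equations in (3) gives
$$\dot q=-2\gamma\,\mathbb E[\bar e\sigma'(h)h]+\gamma^2K.\tag{13}$$
By Lemma B.1, both expectations are $O(X^{-1/2})$, and $K\ge cX^{-1/2}$ for $q\ge\frac12$. These constants do not depend on $\gamma$. So above some $\gamma_0$ we have $\dot q\ge c\gamma^2X^{-1/2}$, and $q\to\infty$.

From here on constants may depend on $\gamma$. For every $\gamma$,
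$$\dot q\le CX^{-1/2},\qquad X\le C(1+\tau)^{2/3},\qquad \int^\infty X^{-1}d\tau=\infty.\tag{14}$$

If $\sigma=\Psi$, then $\sigma''(h)=-h\sigma'(h)$, and $K\ge cX^{-1/2}$ for all $q$. The gradient terms cancel in
$$\frac d{d\tau}(q+\log\Delta)=\gamma^2K+\gamma^2\frac{K-S}\Delta\ge cX^{-1/2}.\tag{15}$$
The right side is not integrable, and $q+\log\Delta\le2q$. So in this case $q\to\infty$ for every $\gamma>0$.

### Step 2: the bulk keeps a fixed share of the norm

We first show that, for a large constant $C_0$,
$$p\ge C_0(1+\Delta)\quad\Longrightarrow\quad\dot\Delta\ge c\min(\Delta,1)\,X^{-1/2}.\tag{16}$$

Since $u\sim\mathcal N(0,p)$, integration by parts gives
$$\Lambda=-J+p^{-1}\mathbb E[u\,\sigma_\Delta(u)\sigma_\Delta'(u)]-\mathbb E[g(z)\sigma''(h)].$$
We bound the three terms under the hypothesis of (16).

- Take $s_0=C\sqrt{1+\Delta}$ with $\sigma_\Delta(s_0)\ge\frac12$. By Cauchy–Schwarz, $\int_{-s_0}^{s_0}\sigma_\Delta'^2\ge1/(2s_0)$. Hence $J\ge c/\sqrt{p(1+\Delta)}\ge c\sqrt{C_0}/p$.
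- Since $\int|s\,\sigma_\Delta'(s)|\,ds\le C\sqrt{1+\Delta}$, the second term is $O(1/p)$.
- The function $\Gamma(h)=\mathbb E[g(z)\mid h]$ is bounded and has Lipschitz constant $O(q^{-1/2})$. So $\mathbb E[\Gamma\sigma'']=q^{-1}\mathbb E[h\Gamma\sigma']-\mathbb E[\Gamma'\sigma']=O(1/q)$.

Thus $\Lambda\le0$ when $C_0$ is large.

Next, $K-S\ge\varsigma^2\,\mathbb E\operatorname{Var}_Z\sigma'(h)$. For $\Delta\ge1$ this is at least $cX^{-1/2}$, by the proof of Lemma B.1(iii). For $\Delta\le1\le p$,
$$\mathbb E\operatorname{Var}_Z\sigma'(h)\ge\Delta\,\mathbb E\sigma_\Delta''(u)^2\ge\Delta\,p^{-1/2}\,\mathbb E\sigma_\Delta''(Z)^2\ge c\Delta X^{-1/2}.$$
The last step uses continuity and positivity in $\Delta\in[0,1]$. This proves (16).

Since $q\to\infty$, (16) applies at all late times at which $\Delta\le1$. By (14), $\Delta\ge1$ from some time on. Now fix a small $\eta>0$. Whenever $1\le\Delta\le\eta q$, (14) and (16) give $\frac d{d\tau}(\Delta-\eta q)\ge cX^{-1/2}$. Therefore
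$$\Delta\ge\eta q\qquad\text{for all large }\tau.\tag{17}$$

### Step 3: proof of part (a)

Let $r=\sqrt q$ and $W=(v,w)=(m,\sqrt b)/r$. By (17), eventually $|W|^2\le1-\eta$. The identity $\sigma(h)=\frac12\int\sigma'(s)\operatorname{sign}(h-s)\,ds$ gives
$$\sigma_\Delta(u)=\frac12\int\sigma'(s)\,\Psi\Big(\frac{v^\top z+w\zeta-s/r}{\sqrt{1-|W|^2}}\Big)ds.\tag{18}$$
So $L=\Phi(W,1/r)$, where $\Phi$ is smooth on $\{|W|<1\}\times\mathbb R$. It is even in $w$, and it is even in its second argument because $\sigma'$ is even.

Write $\Phi_0=\Phi(\cdot,0)$. Expanding (18) in $1/r$ and using $\Psi''(s)=-s\Psi'(s)$ yields
$$\Phi(W,1/r)=\Phi_0(W)-\frac1{4r^2}\Big(\int s^2\sigma'(s)\,ds\Big)\,W^\top\nabla\Phi_0(W)+O(r^{-4}).\tag{19}$$

Evenness gives $\mathbb E[\bar e\sigma'(h)h]=r\,\partial_r\Phi(W,1/r)=O(r^{-2})$. Hence (13) becomes
$$\dot q=\gamma^2K+O(r^{-2}),\qquad K\asymp1/r.\tag{20}$$
Thus $\Delta\asymp q\asymp\tau^{2/3}$. Differentiating (18) in $u$ gives $J\asymp r^{-2}$. Also $S\asymp J$, because $\varsigma>0$ and $\bar e$ is bounded.

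By (3), the ratio $\mu=b/\Delta$ satisfies the exact equation
$$\dot\mu=-\Big(2\gamma J+\gamma^2\frac{K-S}\Delta\Big)\mu+\gamma^2\frac S\Delta.$$
In the clock $s=\tau^{1/3}$, the damping coefficient is $\asymp1$ and the source is $\asymp s^{-2}$. By comparison, $\mu\asymp s^{-2}$, so $b\asymp1$.

Finally, projection onto $\zeta$ and the Gaussian Poincaré inequality give $b\,(\mathbb E\sigma'(h))^2\le V\le bJ$. Since $\mathbb E\sigma'(h)\sim\sqrt{2/\pi}/r$, we obtain $V\asymp\tau^{-2/3}$.

### Step 4: proof of part (b)

Let $\beta=w^2$, which is $O(r^{-2})$ by part (a). The gradient terms of (3) contribute $-\gamma r^{-2}(I-WW^\top)\nabla_W\Phi$ to $\dot W$. Adding the noise terms gives
$$r^2\dot v=-\gamma\big[(1-v^2)\partial_v\Phi-vw\,\partial_w\Phi\big]-\tfrac12\gamma^2Kv,\tag{21}$$
$$r^2\dot\beta=-2\gamma\big[(1-\beta)\,w\,\partial_w\Phi-\beta v\,\partial_v\Phi\big]+\gamma^2S-\gamma^2K\beta.\tag{22}$$
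Moreover,
$$\Phi_0(v,w)=\ell(v)+\tfrac1\pi\big(\arcsin(v^2+w^2)-\arcsin v^2\big).$$

So (21) reads $r^2\dot v=-\gamma(1-v^2)\ell'(v)+O(1/r)$, with $v$ in a compact subset of $(-1,1)$. By (14) and Lemma B.4, $v\to v_*$.

Dominated convergence in (18) now gives $rK\to K_*$ and $r^2S\to S_*$. By (20),
$$r^2\dot r\to\tfrac12\gamma^2K_*,\qquad r^3\sim\tfrac32\gamma^2K_*\tau.\tag{23}$$

Put $H_\perp=\partial_w^2\Phi_0(v_*,0)=\frac2\pi(1-v_*^4)^{-1/2}$. Equations (21) and (22) become
$$r^2\dot v=-\big(\gamma(1-v_*^2)\ell''(v_*)+o(1)\big)(v-v_*)-\big(\tfrac12\gamma^2K_*v_*+o(1)\big)r^{-1},$$
$$r^2\dot\beta=-\big(2\gamma H_\perp+o(1)\big)\beta+\big(\gamma^2S_*+o(1)\big)r^{-2}.$$

Take $r$ as the clock. By (23), each equation has the form $dy/dr=-(c_1+o(1))y+(c_2+o(1))r^{-j}$ with $c_1>0$. Then $\tilde y=r^jy$ solves $d\tilde y/dr=-(c_1+o(1))\tilde y+c_2+o(1)$, so it tends to $c_2/c_1$. Hence
$$r(v-v_*)\to-\frac{\gamma K_*v_*}{2(1-v_*^2)\ell''(v_*)},\qquad r^2\beta\to\frac{\gamma S_*}{2H_\perp}.$$

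Since $\nabla\Phi_0(W)\to0$, expansion (19) gives
$$L-\ell(v_*)=\tfrac12\ell''(v_*)(v-v_*)^2+\tfrac12H_\perp\beta+o(r^{-2}).$$
Substituting the two limits and (23) proves (4). ∎

## Appendix F. Proof of Theorem 3.5 (freezing versus training)

Frozen training is a gradient flow, so $L^{\rm fr}$ is nonincreasing.

**(a)** For $\sigma=\Psi$ and $b=0$ we have $L=\ell(\tilde v)$, where $\tilde v=m/\sqrt{1+q}$. Therefore $\dot{\tilde v}=-\gamma|\nabla\tilde v|^2\ell'(\tilde v)$, and $\tilde v$ stays in $[0,v_*]$. This gives $m^2\le C(1+\Delta)$.

Without the noise terms, (15) says that $q+\log\Delta\equiv1$, so $\Delta\le1$. Thus $q$ is bounded, and
$$|\nabla\tilde v|\ge\partial_m\tilde v=(1+\Delta)(1+q)^{-3/2}\ge c.$$
Lemma B.4 now gives exponential convergence.

For the remaining parts, let $\Psi_R(h)=\frac12[\Psi(h-R)+\Psi(h+R)]$. This function satisfies A3. As $R\to\infty$, each of its moments under $\mathcal N(0,q)$ is $O(e^{-cR^2})$, uniformly over bounded $q$. On $\{\Delta>0\}$, derivatives of $L$ can be placed on the Gaussian density. So the limits of $L$ taken below hold in $C^2$ on compact subsets of $\{\Delta>0\}$, and the corresponding gradient flows converge on bounded time intervals.

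**(b)** Take $g=M\Psi$ and $\sigma=M\Psi+(1-M)\Psi_R$. Since $|\varphi_v|\le1$, Theorem 3.4 gives
$$L(\infty)=\ell(v_*)\ge\tfrac12\big(\|g\|_{L^2}-1\big)^2\ge(1-\varepsilon)L_0$$
for large $M$, whatever the value of $R$.

Fix such an $M$ and let $R\to\infty$. The frozen loss converges to $M^2$ times the loss for $\sigma=g=\Psi$. By (a), the gradient flow of that limit falls below $\varepsilon L_0/2$ in finite time. Hence $L^{\rm fr}(\infty)\le\varepsilon L_0$ for large $R$.

**(c)** Take $g=\Psi$ and $\sigma=\delta\psi+\Psi_{1/\delta}$, where $\psi(h)=he^{-h^2/2}$. Theorem 3.4 gives $L(\infty)=0$.

Let $\mathcal C(m,\Delta)=\mathbb E[g(z)\psi(h)]$. As $\delta\to0$, the rescaled frozen loss $(L-L_0)/\delta$ converges to $-\mathcal C$. The convergence holds in the sense above, and also uniformly on each set $\{q\le q_1\}$.

At the initial point, $\mathcal C=0$ and $\partial_m\mathcal C=\mathbb Eg'(z)\,\mathbb E\psi'(Z)>0$. So there is $c_1>0$ such that, for all small $\delta$, frozen training reaches $L\le L_0-c_1\delta$ while $q\le2$.

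Since $|\mathcal C|\le Cq^{-1/2}$, we can fix $q_1>2$ with $|\mathcal C|\le c_1/4$ on $\{q=q_1\}$. For small $\delta$, we then have $L\ge L_0-c_1\delta/2$ on that set, so frozen training never crosses it. On $\{q\le q_1\}$ we have $L\ge L_0-C\delta$. Taking $\delta$ small completes the proof. ∎
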